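# The Nash Welfare Cost of Envy-Freeness in Social Commerce Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

A social commerce platform assigns products to re-sellers under *two-sided cardinality constraints*, which bound the length of every list and the exposure of every product. Gupta et al. proposed maximizing Nash social welfare in this model and observed that the optimum can violate envy-freeness up to one item (EF1). We ask how much Nash welfare must be given up to remove the envy.

We construct instances in which every allocation that is envy-free up to a fixed number of products keeps at most $e^{-1/e}+\varepsilon\approx 0.692$ of the optimum. The bound is attained, for all nonnegative additive utilities, if an envious re-seller may both add a product to her own list and delete one from the other list. For EF1 itself the cost is strictly higher: an instance with five re-sellers allows less than $0.669$. When each product is worth a vanishing part of a re-seller's proportional share, we determine the exact cost of $\alpha$-approximate EF1 for every $\alpha\in[1/2,1]$, and the exact dependence of the cost of EF1 on product exposure. The matching guarantees are existence results.

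**Keywords:** Social Commerce, Fair Division, Two-sided Constraints, Nash social welfare, EF1, Price of Fairness

## 1 Introduction

On a social commerce platform, producers reach customers through re-sellers, whose income depends on the products recommended to them. The platform cannot choose these recommendations freely. A list must fit the interface, and each product must appear on a prescribed number of lists. Gupta et al. [13] modelled this as fair division under two-sided cardinality constraints and adopted Nash social welfare as the objective.

Without constraints, a Nash-optimal allocation is automatically EF1 [6]. Gupta et al. gave a two-re-seller instance in which the constraints destroy this property. A result of Cookson, Ebadian and Shah [8] implies that the optimum is still $\frac12$-EF1. These results describe one particular allocation. They leave open whether another allocation could be EF1, or nearly so, at little loss in Nash welfare.

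The loss comes from the cap on list length. Suppose a *generalist* earns only slightly more from a premium product than from an ordinary one, while a *specialist* earns only from premium products. Nash welfare sends the premium products to the specialists. Without a cap, a generalist could be compensated with a few extra ordinary products. With a cap, she can be compensated only with premium products, which barely raise her income.

Our contributions are as follows.

- **Lower bounds:** For each $\alpha\in(1/2,1]$, we bound the Nash welfare of every allocation that is $\alpha$-envy-free up to a fixed number of products. The bound holds for every fixed exposure, and even when all products have small value (Theorem 1).
- **An exact trade-off for small products:** If no product is worth more than a $\delta$ fraction of a proportional share, $\alpha$-EF1 allocations attain these bounds as $\delta\to0$ (Theorem 2 and Table 1). In the same limit, if every product must reach a $\gamma$ fraction of the re-sellers, the best guarantee for EF1 is $e^{-1/e}$ for $\gamma\le1/e$ and $\gamma^\gamma$ for $\gamma\ge 1/e$.
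- **A tight bound for arbitrary utilities:** For the add-one, delete-one relaxation $\mathrm{EF}^1_1$, the best guarantee is exactly $e^{-1/e}$, with no assumption on product values (Theorem 3).
- **A separation:** With arbitrary utilities, EF1 cannot guarantee more than $(2/15)^{1/5}<0.669$ (Theorem 4). We do not determine the exact constant in this last case.

| $\alpha$ | 0.5 | 0.6 | 0.75 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|---|
| Fraction of optimal Nash welfare | 1 | 0.990 | 0.944 | 0.857 | 0.745 | 0.692 |

*Table 1: The best guarantee compatible with $\alpha$-EF1 for small products (rounded).*

## 2 Product Allocation in Social Commerce

### 2.1 Two-Sided Constraints

There are $m$ re-sellers and a set $P$ of $n$ products. Re-seller $i$ has utility $W_{i,q}\ge0$ for product $q$, and $U_i(S)=\sum_{q\in S}W_{i,q}$. An allocation $A=(A_1,\dots,A_m)$ gives each re-seller a set $A_i\subseteq P$. It is *feasible* if

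1. $L_1\le|A_i|\le L_2$ for every re-seller, and
2. every product belongs to at least $R_1$ and at most $R_2$ of the sets.

We consider only instances that have a feasible allocation. The Nash social welfare is $\mathrm{NSW}(A)=(\prod_iU_i(A_i))^{1/m}$, and $\mathrm{OPT}$ is its maximum over feasible allocations.

### 2.2 Fairness Notions

**Definition 1 ($\alpha$-EF1).** An allocation is *$\alpha$-EF1* if, for all $i,j$, deleting at most one product from $A_j$ leaves a set $S$ with $U_i(A_i)\ge\alpha U_i(S)$. EF1 is the case $\alpha=1$.

**Definition 2 ($\mathrm{EF}^1_1$ [1]).** An allocation is $\mathrm{EF}^1_1$ if, for all $i,j$, re-seller $i$ does not envy $j$ after at most one product of $P$ is added to $A_i$ and at most one is deleted from $A_j$.

Our lower bound covers a weaker requirement. Call $A$ *$(\alpha,k)$-fair* if
$$U_i(A_i)+k\max_qW_{i,q}\ \ge\ \alpha\,U_i(A_j)\qquad\text{for all }i,j.$$
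Every $\alpha$-EF1 allocation is $(\alpha,1)$-fair, and every $\mathrm{EF}^1_1$ allocation is $(1,2)$-fair.

**Definition 3 (Small products).** The *exposure ratio* is $\gamma=R_1/m$, and the *proportional share* of $i$ is $s_i=\gamma\,U_i(P)$. An instance is *$\delta$-small* if $s_i>0$ and $W_{i,q}\le\delta s_i$ for all $i$ and $q$.

## 3 Nash Welfare under Envy Constraints

### 3.1 The Lower Bound

Let $F(z)=z-1-\ln z$. This function decreases on $(0,1]$, vanishes at $1$, and increases on $[1,\infty)$. For $\alpha\in[1/2,1)$, let $B=B(\alpha)$ be the solution in $[\frac{1-\alpha}{\alpha},1]$ of
$$F(B)=\max_{t\ge1}\ \big\{F(\alpha(t+B))-F(t)\big\}.\tag{1}$$
The solution exists and is unique. Indeed, the left side decreases strictly to $0$, while the right side is continuous, nondecreasing, and zero at the left endpoint. Define
$$\lambda(\alpha)=F(B(\alpha))\quad(\alpha<1),\qquad\lambda(1)=1/e,\qquad\hat\gamma=\max\{\gamma,1/e\}.$$
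Table 1 lists values of $e^{-\lambda(\alpha)}$.

**Theorem 1.** *Fix $k\ge1$ and $\varepsilon,\delta>0$.*

*(a) For every $\alpha\in(1/2,1]$ and integer $R\ge1$, there is a $\delta$-small instance with $L_1=L_2$ and $R_1=R_2=R$ in which every feasible $(\alpha,k)$-fair allocation has $\mathrm{NSW}\le(e^{-\lambda(\alpha)}+\varepsilon)\,\mathrm{OPT}$.*

*(b) For every rational $\gamma\in(0,1)$, there is a $\delta$-small instance with $L_1=L_2$ and $R_1=R_2=\gamma m$ in which every feasible $(1,k)$-fair allocation has $\mathrm{NSW}\le(\hat\gamma^{\hat\gamma}+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* See Appendix A. ∎

### 3.2 Tightness for Small Products

For small products, neither part of Theorem 1 can be improved.

**Theorem 2.** *Every $\delta$-small instance with $\delta\le1/6$ has*

*(a) for each $\alpha\in[1/2,1)$, a feasible $\alpha$-EF1 allocation with*
$$\mathrm{NSW}\ge\exp\Big(-\lambda(\alpha)-\frac{4\delta}{1-\alpha}\Big)\,\mathrm{OPT};$$

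*(b) a feasible EF1 allocation with $\mathrm{NSW}\ge(1-O(\sqrt\delta))\,\hat\gamma^{\hat\gamma}\,\mathrm{OPT}$, where the implied constant is absolute.*

*Proof.* See Appendices B.2 and B.3. ∎

Thus wider exposure lowers the worst-case cost of EF1 only once every product reaches more than a $1/e$ fraction of the re-sellers.

### 3.3 Arbitrary Utilities

A large product creates a new difficulty: one product given to the wrong re-seller can cost an unbounded factor in someone's income. For $\mathrm{EF}^1_1$, this causes no further loss.

**Theorem 3.** *Every instance has a feasible $\mathrm{EF}^1_1$ allocation with $\mathrm{NSW}\ge e^{-1/e}\,\mathrm{OPT}$. The constant is best possible.*

*Proof.* Optimality follows from Theorem 1(a) with $\alpha=1$ and $k=2$. For existence, see Appendix B.4. ∎

For EF1, large products do cause a further loss.

**Theorem 4.** *Let $\varepsilon>0$. There are instances with $L_1=L_2$, $R_1=R_2=1$ and $\mathrm{OPT}>0$ of the following kinds.*

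*(a) There are five re-sellers, and every feasible EF1 allocation has $\mathrm{NSW}\le((2/15)^{1/5}+\varepsilon)\,\mathrm{OPT}$.*

*(b) For a given $\alpha\in(1/2,1]$, there are two re-sellers, and every feasible $\alpha$-EF1 allocation has $\mathrm{NSW}\le((2\alpha)^{-1/2}+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* See Appendix A. ∎

Since $(2/15)^{1/5}<0.669<e^{-1/e}$, Theorem 3 fails for EF1, and Theorem 2(b) needs its smallness assumption. So does Theorem 2(a). Near $\alpha=1/2$, the loss for small products is $\lambda(\alpha)\le F(\frac{1-\alpha}{\alpha})=O((\alpha-\frac12)^2)$, whereas the loss in Theorem 4(b) is linear in $\alpha-\frac12$.

## 4 Related Work

**Constrained fair division:** Biswas and Barman [4] proved that EF1 allocations exist under partition matroid constraints. Once the exposures are fixed, our constraints form a laminar matroid, a class for which Cookson and Shah [9] established EF1 with three agents. Cookson, Ebadian and Shah [8] proved that the Nash optimum is $\frac12$-EF1 under a broad family of constraints, which gives the endpoint $\alpha=1/2$ of our curve. They also obtained ex post $\mathrm{EF}^1_1$ for goods with copies, though not together with balanced bundles. Kawase and Mahara [15] studied EF1 with Pareto optimality for balanced allocations.

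**Fairness versus Nash welfare:** The closest work is by Garg, Tao and Végh [12], on divisible goods with concave utilities. They showed that a competitive equilibrium keeps $e^{-1/e}$ of the optimal Nash welfare, that this is tight, and that the Nash optimum is envy-free within a factor of two (see also [18]). Both endpoints of Table 1 therefore have known divisible counterparts. Our additions are the curve between them, the dependence on exposure, the matching guarantees for indivisible products, and the separation in Theorem 4. Other trade-offs are known for EFX [11] and for subadditive valuations [3], without lower bounds on list length. The constant $e^{1/e}$ also appears in [2], as the approximation ratio of an algorithm in a setting where EF1 itself costs nothing.

**Techniques:** We adjust welfare weights by a fixed-point argument, following Varian [19] and, for indivisible items, Mahara [16]. Budgets are used as in Hylland and Zeckhauser [14]. The rounding is that of Shmoys and Tardos [17] and Budish et al. [5]. The logarithmic bids in Appendix B.4 adapt the spending restriction of Cole and Gkatzelis [7]. Cookson, Shah and Verma [10] use a related interlacing argument to obtain balanced, EF1 and efficient allocations of single-copy goods.

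## 5 Conclusion

Under two-sided cardinality constraints, removing envy can cost about 31% of the Nash social welfare, however many products (a fixed number) the fairness notion forgives. This cost is exact for $\mathrm{EF}^1_1$ with arbitrary utilities and for EF1 with small products. Two questions remain: the exact constant for EF1 with arbitrary utilities, and whether the allocations of Theorems 2 and 3 can be found in polynomial time.

## References

[1] S. Barman and S. K. Krishnamurthy. On the proximity of markets with integral equilibria. AAAI 2019.

[2] S. Barman, S. K. Krishnamurthy, and R. Vaish. Finding fair and efficient allocations. EC 2018.

[3] S. Barman and M. Suzuki. Compatibility of fairness and Nash welfare under subadditive valuations. Preprint, 2024.

[4] A. Biswas and S. Barman. Fair division under cardinality constraints. IJCAI 2018.

[5] E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom. Designing random allocation mechanisms: Theory and applications. *American Economic Review*, 2013.

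[6] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*, 2019.

[7] R. Cole and V. Gkatzelis. Approximating the Nash social welfare with indivisible items. STOC 2015.

[8] B. Cookson, S. Ebadian, and N. Shah. Constrained fair and efficient allocations. arXiv:2411.00133.

[9] B. Cookson and N. Shah. Constrained fair allocations via partition matroid reductions. arXiv:2608.31121.

[10] B. Cookson, N. Shah, and P. Verma. Fair and efficient balanced allocations for additive valuations. Preprint, 2026. (Cited from memory; no proof here depends on it.)

[11] M. Feldman, S. Mauras, and T. Ponitka. On optimal tradeoffs between EFX and Nash welfare. AAAI 2024.

[12] J. Garg, Y. Tao, and L. A. Végh. Approximating competitive equilibrium by Nash welfare. SODA 2025.

[13] A. Gupta, S. J. Nagori, A. Chakraborty, R. Vaish, S. Ranu, P. P. Nadkarni, N. V. Dasararaju, and M. Chelliah. Towards fair allocation in social commerce platforms. WWW 2023. arXiv:2402.12759.

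[14] A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. *Journal of Political Economy*, 1979.

[15] Y. Kawase and R. Mahara. Fair and efficient balanced allocation for indivisible goods. arXiv:2603.05956.

[16] R. Mahara. Existence of fair and efficient allocation of indivisible chores. Preprint, 2025.

[17] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 1993.

[18] T. Tröbst and V. V. Vazirani. Cardinal-utility matching markets: The quest for envy-freeness, Pareto-optimality, and efficient computability. EC 2024.

[19] H. Varian. Equity, envy, and efficiency. *Journal of Economic Theory*, 1974.

## Appendix

## A Non-Existence Proofs

### Proof of Theorem 1

**The instance.** Fix $t\ge1$, an integer $m>R$, and $\beta\in(0,1)$ such that $\beta m$ is an integer and $\beta m\ge R$. Let $K$ be a large multiple of $R$. Put $L_1=L_2=L=mK$, $R_1=R_2=R$, and $n=mL/R$.

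There are $\beta mK/R$ premium products, and the rest are ordinary. There are two kinds of re-sellers.

- Each of $\beta m$ specialists values premium products at $1$ and ordinary products at $0$.
- Each remaining re-seller, a generalist, values premium products at $1+m/t$ and ordinary products at $1$.

Shares grow linearly in $K$, so the instance is $\delta$-small for large $K$.

There are at least $K$ premium products and at least $L$ ordinary ones. List the premium products $R$ times in a fixed cyclic order, and give each specialist a run of $K$. Deal the ordinary products in the same way to fill all lists. This feasible allocation gives utility $K$ to specialists and $L$ to generalists.

**Fair allocations.** Let $A$ be feasible and $(\alpha,k)$-fair. Let $xK$ and $yK$ be the average numbers of premium products held by specialists and by generalists. Counting copies, and averaging the fairness condition over generalist–specialist pairs, gives
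$$\beta x+(1-\beta)y=\beta,\qquad t+y+\frac{k(t+m)}{L}\ \ge\ \alpha(t+x).\tag{2}$$
We may assume $x>0$. By concavity of the logarithm and the equation in (2),
$$\ln\frac{\mathrm{OPT}}{\mathrm{NSW}(A)}\ \ge\ -\beta\ln x-(1-\beta)\ln\Big(1+\frac yt\Big)=\beta F(x)+(1-\beta)\big(F(t+y)-F(t)\big).\tag{3}$$

**The case $\alpha<1$.** Since $\alpha>1/2$, the right side of (1) at $B=1$ is at least $F(2\alpha)>0$. Hence $B=B(\alpha)<1$ and $\lambda(\alpha)>0$. Let $t$ attain the maximum in (1), and put $b=\alpha(t+B)-t$. Then $b>0$, because $\alpha(t+B)\ge1$ and the maximum is positive.

Take $m$ large and $\beta$ close to $\beta_0=b/(b+1-B)$. For $\beta=\beta_0$ and without the error term, $(x,y)=(B,b)$ satisfies both parts of (2) with equality. Along the line in (2), $y$ decreases as $x$ increases. Therefore $x\le B+o(1)$ and $y\ge b-o(1)$ as $K\to\infty$ and $\beta\to\beta_0$. Since $F(B)=F(t+b)-F(t)=\lambda(\alpha)$, the right side of (3) is at least $\lambda(\alpha)-o(1)$.

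**The case $\alpha=1$.** Now (2) gives $x\le\beta+o(1)$ as $K\to\infty$, and $y\le\beta/(1-\beta)$. For large $t$ and then large $K$, the bound (3) is at least $-\beta\ln\beta-o(1)$. For part (a), take $m$ large and $\beta$ close to $1/e$. For part (b), take $R=\gamma m$ with $m$ large, and $\beta\ge\gamma$ close to $\hat\gamma$. ∎

### Proof of Theorem 4

**(a)** Let $L_1=L_2=L\ge5$. There are $5L$ products, with the following utilities.

| | 3 products of type $a$ | 5 products of type $b$ | $5L-8$ ordinary products |
|---|---|---|---|
| Re-seller 1 | 1 | 0 | 0 |
| Re-seller 2 | 0 | 1 | 0 |
| Generalists 3, 4, 5 | 7 | 5 | 1 |

Giving type $a$ to re-seller 1 and type $b$ to re-seller 2 shows that $\mathrm{OPT}^5\ge15L^3$.

A generalist values a list at $L$ plus a *bonus* of $6$ per $a$-product and $4$ per $b$-product. To be EF1 toward a list, she needs a bonus of at least that list's bonus, minus its largest single bonus, minus $1$.

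In an EF1 allocation, suppose re-seller 1 holds $x$ products of type $a$ and re-seller 2 holds $y$ of type $b$.

- If $x\ge3$ or $y\ge3$, every generalist needs a bonus of at least $7$, and hence two non-ordinary products. This requires $3+6$ such products, but only $8$ exist.
- If $x=y=2$, every generalist needs a bonus of at least $5$. At least two generalists have no $a$-product, and each of them needs two $b$-products. Only three remain.

Thus $xy\le2$, and $\mathrm{NSW}^5\le2(L+38)^3$. Let $L\to\infty$.

**(b)** Let $L_1=L_2=L$ and $M=(1/\alpha-1)L+2$. There are $2L$ products, two of them premium. Re-seller 1 values premium products at $1$ and the others at $0$. Re-seller 2 values premium products at $1+M$ and the others at $1$. Then $\mathrm{OPT}^2\ge2L$.

If re-seller 1 holds both premium products, $\alpha$-EF1 fails, because $L<\alpha(L+M-1)$. Otherwise $\mathrm{NSW}^2\le L+M=L/\alpha+2$. Let $L\to\infty$. ∎

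## B Existence Proofs

### B.1 An Equilibrium Lemma

Let $Y$ be a Nash-optimal feasible allocation. Add $L_2-L_1$ dummy products of zero utility to $P$, and use them to pad every $Y_i$ to size $L=L_2$. (We may assume $L_2\le n$.)

A *bundle* is a set of exactly $L$ products. A *reallocation* is an $m$-tuple of bundles in which each product occurs as often as in $Y$. Deleting the dummies from a reallocation gives a feasible allocation with the same utilities and fairness properties. It therefore suffices to find reallocations.

For prices $\pi\in\mathbb R^P$, the *cost* of a bundle is its price above that of a cheapest bundle:
$$c(S)=\pi(S)-\min_{|S'|=L}\pi(S')\ \ge0.$$
Every reallocation $A$ satisfies
$$\sum_ic(A_i)=\sum_ic(Y_i).\tag{4}$$

Fix a continuous increasing function $\varphi$ with $\varphi(0)=0$. At weight $w_i\ge0$, re-seller $i$ *bids* $f_i(q)=\varphi(w_iW_{i,q})$, and bids are summed over sets. She *demands* the bundles that maximize $f_i(S)-c(S)$. Comparison with a cheapest bundle shows that $f_i(S)\ge c(S)$ for each demanded bundle.

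Each re-seller ranks the products by decreasing utility, with ties broken in a fixed way. Two bundles *interlace* for her if, on every prefix of her ranking, their numbers of products differ by at most one.

**Lemma 5.** *Let $\Lambda>0$. For each $i$ and each bundle $S$, let $h_i(S)$ be a continuous function of $(w_i,\pi)$ that is negative whenever $w_i=0$ and $c(S)=0$. Then there are prices, weights $w_i\in(0,\Lambda]$, a reallocation $A$, and bundles $C_1,\dots,C_m$ such that, for every $i$:*

1. *$A_i$ and $C_i$ are both demanded by $i$, and they interlace for her;*
2. *$h_i(C_i)\le0$;*
3. *$h_i(A_i)\ge0$ or $w_i=\Lambda$.*

*Proof.* Let $\Delta=\{x\in[0,1]^P:\sum_qx_q=L\}$. Call a bundle $S$ an *$i$-rounding* of $x\in\Delta$ if $\big||S\cap T|-x(T)\big|<1$ whenever $T$ is a singleton or a prefix of $i$'s ranking.

We use the rounding theorem of [5]. Given a real matrix and two laminar families of sets of its entries, there is an integer matrix whose sum on each set is the floor or the ceiling of the original sum. In particular, $i$-roundings exist.

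Let $f_{\max}$ bound all bids at weights up to $\Lambda$, and fix $M>|P|f_{\max}$. Let $\Omega_i$ be the compact set of states
$$\omega_i=(w_i,\pi,x_i)\in[0,\Lambda]\times[0,M]^P\times\Delta$$
in which $x_i$ maximizes $(f_i-\pi)\cdot x$ over $\Delta$. In such a state, $f_i-\pi$ is constant on the fractional coordinates of $x_i$. Hence every $i$-rounding of $x_i$ is demanded.

Let $N_i\subseteq\Omega_i$ consist of the states in which some $i$-rounding $S$ of $x_i$ has $h_i(S)<0$. This set is relatively open, and it contains every state of $\Omega_i$ with $w_i=0$.

Consider the following correspondence on $[0,\Lambda]^m\times[0,M]^P\times\Delta^m$.

- Replace $x_i$ by the maximizers of $(f_i-\pi)\cdot x$ over $\Delta$.
- Replace $\pi$ by the maximizers of $\pi'\cdot\xi$ over $[0,M]^P$, where $\xi=\sum_i(x_i-\mathbf 1_{Y_i})$.
- Replace $w_i$ by $w_i+\operatorname{dist}(\omega_i,\Omega_i\setminus N_i)-\operatorname{dist}(\omega_i,N_i)$, truncated to $[0,\Lambda]$. The distance to an empty set is taken to be $1$.

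Kakutani's theorem gives a fixed point, at which $\omega_i\in\Omega_i$. If $\omega_i\in N_i$, the weight is pushed up, so $w_i=\Lambda$. In particular, $w_i>0$. If $\omega_i$ were outside the closure of $N_i$, the weight would be pushed down, which is impossible as $w_i>0$. So $\omega_i$ lies in that closure.

Next, $\xi=0$. Otherwise, as its entries sum to zero, it has entries of both signs. Products with positive entries have price $M$, and those with negative entries have price $0$. The sorted prices therefore have a gap larger than $f_{\max}$. The set $T$ of products above this gap has $\xi(T)>0$. But the gap forces every $x_i$ to minimize $x(T)$ over $\Delta$. Thus $x_i(T)\le|Y_i\cap T|$ for every $i$, a contradiction.

Apply the rounding theorem to the matrix with rows $x_i$. One family consists of the singletons and row prefixes, and the other of the columns. We obtain a reallocation $A$ in which $A_i$ is an $i$-rounding of $x_i$. If $w_i<\Lambda$, then $\omega_i\notin N_i$, which proves statement 3.

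Finally, take states of $N_i$ converging to $\omega_i$. Along a subsequence, the same rounding $C_i$ witnesses $h_i<0$. By continuity, $C_i$ is demanded at the limit and $h_i(C_i)\le0$. Being a rounding is an open condition, so $A_i$ is also a rounding at all sufficiently late states. Two roundings of one vector interlace. ∎

**Consequences of interlacing.** Drop the index $i$. List $A\setminus C$ as $a_1,\dots,a_r$ and $C\setminus A$ as $b_1,\dots,b_r$, best first. Interlacing implies that $b_j$ is ranked above $a_{j+1}$, and that $a_j$ is ranked above $b_{j+1}$.

Both bundles are demanded, so $f-\pi$ is constant on their symmetric difference. Hence $\pi(a_{j+1})\le\pi(b_j)$. Writing $P_\theta=\{q:\pi(q)>\theta\}$, we obtain the following facts, in which an empty maximum is $0$.

- **(I1)** $U(A)-U(C)\le\max_{q\in A\setminus C}W_q$. The same holds with $A$ and $C$ exchanged, and with bids in place of utilities.
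- **(I2)** $|A\cap P_\theta|\le|C\cap P_\theta|+1$ for every $\theta$.
- **(I3)** Some bundle $A^-$ contains all but at most one product of $A$ and has $c(A^-)\le c(C)$. To get it, replace $a_1$ by $b_r$, or take $A^-=A$ if $r=0$.

**Costs by price level.** Let $d_\theta(S)=|S\cap P_\theta|-\min_{|S'|=L}|S'\cap P_\theta|$. A cheapest bundle attains all these minima at once, so
$$c(S)=\int_{-\infty}^{\infty}d_\theta(S)\,d\theta.\tag{5}$$

**Linear bids.** In B.2 and B.3 we take $\varphi(z)=z$. Then every bundle $S$ satisfies
$$w_i\big(U_i(S)-U_i(A_i)\big)\le c(S)-c(A_i).\tag{6}$$
We choose $\Lambda$ so that every positive difference between two bundle utilities of a re-seller exceeds $1/\Lambda$. By (6),
$$w_i=\Lambda\ \text{ and }\ c(S)\le1\quad\Longrightarrow\quad U_i(S)\le U_i(A_i).\tag{7}$$
Also, in a $\delta$-small instance, averaging the $\alpha$-EF1 condition over all $j$ gives
$$U_i(A_i)\ge\alpha(1-\delta)s_i.\tag{8}$$

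### B.2 Proof of Theorem 2(a)

Let $B=B(\alpha)\le1$, and require also that $\Lambda>4/((1-\alpha)\min_is_i)$. Writing $z_S=w_iU_i(S)$, apply Lemma 5 with
$$h_i(S)=\max\Big\{c(S)-B,\ \min\big\{z_S-1,\ z_S-\alpha(z_S-c(S)+B)\big\}\Big\}.$$
Since $h_j(C_j)\le0$, we have $c(A_j^-)\le c(C_j)\le B$ for every $j$.

Fix $i$ and drop the index. Both $A$ and $C$ are demanded, so they have the same surplus
$$t=z_A-c(A)=z_C-c(C)\ge0.$$
Every bundle satisfies $z_S\le t+c(S)$.

**Fairness.** If $w<\Lambda$, then $h(A)\ge0$. Either branch of the maximum gives
$$z_A\ge B\qquad\text{and}\qquad z_A\ge\alpha(t+B).$$
Hence $U(A)\ge\alpha U(A_j^-)$ for all $j$. If $w=\Lambda$, the same follows from (7). So the reallocation is $\alpha$-EF1.

**The weight is bounded.** From $h(C)\le0$ we get
$$z_C\le1\qquad\text{or}\qquad z_C\le\alpha(t+B).\tag{9}$$
As $t\le z_C$, both cases give $z_C\le1/(1-\alpha)$. By (8) and (I1), $U(C)\ge(\alpha(1-\delta)-\delta)s\ge s/4$. Thus $ws\le4/(1-\alpha)$, so $w<\Lambda$. By (I1) again,
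$$|z_A-z_C|\le w\delta s\le\eta:=\frac{4\delta}{1-\alpha}.$$

**Welfare.** By (8), $\mathrm{OPT}>0$. Define the *adjusted loss*
$$\ell_i=\ln\frac{U_i(Y_i)}{U_i(A_i)}-c(Y_i)+c(A_i).\tag{10}$$
By (4), the average of the $\ell_i$ is $\ln(\mathrm{OPT}/\mathrm{NSW}(A))$. It suffices to show that $\ell\le\lambda(\alpha)+\eta$.

With $\tau=\max\{t,1\}$, we have
$$\ln z_Y-c(Y)\le\max_{y\ge0}\{\ln(t+y)-y\}=t-1-F(\tau),\qquad \ln z_A-c(A)=t-1-F(z_A).$$
Therefore $\ell\le F(z_A)-F(\tau)$. The function $F$ is increasing and $1$-Lipschitz on $[1,\infty)$, which gives three cases.

- If $z_A\le1$, then $\ell\le F(B)=\lambda(\alpha)$.
- If $z_A>1\ge z_C$, then $\ell\le F(1+\eta)\le\eta$.
- If $z_A,z_C>1$, then (9) and (1) give $\ell\le F(\alpha(\tau+B))-F(\tau)+\eta\le\lambda(\alpha)+\eta$. ∎

### B.3 Proof of Theorem 2(b)

Apply Lemma 5 with $h_i(S)=c(S)-1$. Then $c(A_j^-)\le c(C_j)\le1$ for all $j$, and $c(A_i)\ge1$ unless $w_i=\Lambda$. By (6) and (7), $A$ is EF1. This step does not use smallness.

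If $\gamma=1$, everyone receives every product and the claim is trivial. Otherwise put $\kappa=-\hat\gamma\ln\hat\gamma>0$, and take $\Lambda\ge1/(\kappa(1-\delta)\min_is_i)$.

**Utility against cost.** We claim that every bundle $S$ satisfies
$$\frac{U_i(S)}{U_i(A_i)}\le\frac{e^{\kappa c(S)}}{1-\delta}.\tag{11}$$
If $w_i=\Lambda$, then (6) and (8) bound the ratio by $1+\kappa c(S)$.

Otherwise $w_iU_i(A_i)\ge c(A_i)\ge1$, and (6) bounds the ratio by $\max\{1,c(S)\}$. By (8), the ratio is also at most $1/(\gamma(1-\delta))$. Finally, $\min\{\max\{1,y\},1/\gamma\}\le e^{\kappa y}$ for all $y\ge0$, because $(\ln y)/y$ increases up to $y=e$ and decreases afterwards. This proves (11).

**Removing expensive products.** A few expensive products could make the costs $c(Y_i)$ large, so we first swap them out. Let $\sigma=\delta^{-1/2}>2$, and put
$$D_\theta=\frac1m\sum_id_\theta(Y_i)=\frac1m\sum_id_\theta(A_i).$$
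Call $\theta$ *light* if $D_\theta\le\sigma$, and *heavy* otherwise. Let $k_i$ be the maximum of $d_\theta(Y_i)$ over light $\theta$.

Let $\theta_0$ be the $L$-th smallest price. For $\theta<\theta_0$, the quantity $d_\theta(S)$ counts the products of price at most $\theta$ outside $S$, so it is nondecreasing in $\theta$. For $\theta\ge\theta_0$, it equals $|S\cap P_\theta|$, so it is nonincreasing. There are finitely many sets $P_\theta$. Hence each $k_i$ is attained at one of at most two light levels, which do not depend on $i$. It follows that $\frac1m\sum_ik_i\le2\sigma$.

Swapping the dearest product of a bundle for the cheapest product outside it, if the latter is cheaper, lowers every positive $d_\theta$ by one and leaves the others at zero. Performing up to $k_i$ such swaps on $Y_i$ gives a bundle $Y_i'$ with $d_\theta(Y_i')=0$ at all light levels. By (5) and (I2),
$$\frac1m\sum_ic(Y_i')\le\int_{\text{heavy}}D_\theta\,d\theta\le\frac{\sigma}{\sigma-1}\int_{\text{heavy}}(D_\theta-1)\,d\theta\le\frac{\sigma}{\sigma-1}\cdot\frac1m\sum_ic(C_i)\le\frac{\sigma}{\sigma-1}.$$

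**Welfare.** We have $U_i(Y_i)\le U_i(Y_i')+k_i\delta s_i$. Use (8), (11), and the inequality $\ln(a+b)\le\ln a+b$ for $a\ge1$, $b\ge0$. This gives
$$\ln\frac{U_i(Y_i)}{U_i(A_i)}\le\kappa\,c(Y_i')-\ln(1-\delta)+\frac{k_i\delta}{1-\delta}.$$
The average over $i$ is at most $\kappa+O(\sqrt\delta)$. ∎

### B.4 Proof of Theorem 3

If $\mathrm{OPT}=0$, take the EF1 allocation from the first paragraph of B.3. So assume $\mathrm{OPT}>0$. Put $B=1/e$, and use the bids given by
$$\varphi(z)=\begin{cases}z,&z\le1,\\1+\ln z,&z\ge1.\end{cases}$$
This function is concave and subadditive, and $1+\ln z\le\varphi(z)\le z$.

Take $\Lambda$ large, with $\Lambda W_{i,q}\ge1$ whenever $W_{i,q}>0$. Apply Lemma 5 with
$$h_i(S)=\min\Big\{w_iU_i(S),\ c(S)+\max_{q\notin S}f_i(q)\Big\}-B.$$
Fix $i$ and drop the index. Since $h(C)\le0$, one of the following holds:
$$\text{(i)}\ \ wU(C)\le B,\qquad\qquad\text{(ii)}\ \ c(C)+\max_{q\notin C}f(q)\le B.$$
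As $c(C)\le f(C)\le wU(C)$, both imply $c(C)\le B$. This holds for every re-seller, so $c(A_j^-)\le B$ for all $j$.

**A pairing inequality.** For any bundle $S$, match $S\setminus A$ to $A\setminus S$ in order of price, and write $q\mapsto q'$. Since $A$ is demanded, $f(q)-f(q')\le\pi(q)-\pi(q')$. With $y^+=\max\{y,0\}$, the sorted matching and (5) give
$$\sum_{q\in S\setminus A}\big(f(q)-f(q')\big)^+\le\sum_{q\in S\setminus A}\big(\pi(q)-\pi(q')\big)^+=\int\big(d_\theta(S)-d_\theta(A)\big)^+d\theta\le c(S).\tag{12}$$

**Fairness.** Let $a=\max_{q\notin A}wW_q$, and let $S=A_j^-$. It suffices to show that $w(U(S)-U(A))\le a$, since the re-seller may add her best missing product.

- If $a=0$, this is immediate.
- Suppose $0<a\le1$. Then $c(A)+a\ge B$. This follows from $h(A)\ge0$ if $w<\Lambda$, and from the choice of $\Lambda$ otherwise. Bids equal scaled utilities outside $A$, and are at most scaled utilities inside $A$. So
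$$w(U(S)-U(A))\le f(S)-f(A)\le B-c(A)\le a.$$
- Suppose $a>1$. The slope of $\varphi$ on $[0,a]$ is at least $1/a$, so $w(W_q-W_{q'})\le a\,(f(q)-f(q'))^+$ for each matched pair. By (12), $w(U(S)-U(A))\le aB\le a$.

Thus the reallocation is $\mathrm{EF}^1_1$.

**Welfare.** Put $z=wU(A)$. Subadditivity of $\varphi$ and optimality of $A$ give
$$1+\ln(wU(Y))\le f(Y)\le f(A)+c(Y)-c(A).\tag{13}$$
Suppose first that $U(A)>0$. Then $z\ge B$, by $h(A)\ge0$ or by the choice of $\Lambda$. By (13), the adjusted loss (10) satisfies $\ell\le f(A)-1-\ln z$. We show that $\ell\le1/e$.

- If $z\le1$, then $f(A)=z$. Hence $\ell\le F(z)\le F(1/e)=1/e$.
- Suppose $z>1$ and (i) holds. By (I1), the products of $A$ other than its best one have total scaled utility at most $B$. Hence $f(A)\le\varphi(z)+B$, and $\ell\le B$.
- Suppose $z>1$ and (ii) holds. By (I1) for bids, $c(A)=c(C)+f(A)-f(C)\le B$. Apply the pairing to $S=Y$. For one pair at a time, raise the scaled utility of $q'$ continuously to that of $q$, if the latter is larger. The total starts at $z$ and ends at $wU(Y)$ or more. While the changing term equals $y$, the total is at least $\max\{1,y\}$. Its logarithm therefore grows at rate at most $1/\max\{1,y\}=\varphi'(y)$. By (12), $\ln(U(Y)/U(A))\le c(Y)$. Hence $\ell\le c(A)\le B$.

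It remains to rule out $U_i(A_i)=0$. For such a re-seller, $h_i(A_i)<0$, so $w_i=\Lambda$. Then (13) gives
$$c(Y_i)-c(A_i)\ge1+\ln(\Lambda U_i(Y_i)).$$
For every re-seller $j$ with positive utility, the bound $\ell_j\le1/e$ gives
$$c(Y_j)-c(A_j)\ge\ln\frac{U_j(Y_j)}{U_j(P)}-\frac1e,$$
and the right side does not depend on $\Lambda$. For sufficiently large $\Lambda$, a re-seller with zero utility would therefore contradict (4).

So $\ell_i\le1/e$ for every $i$. Averaging and using (4) gives $\mathrm{NSW}(A)\ge e^{-1/e}\,\mathrm{OPT}$. ∎
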